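# The Price of Finite Capacity in Consumption Systems with Several Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consumption system is a finite graph whose transitions drain a battery that can be refilled only in designated states. Brázdil, Klaška, Kučera and Novotný proved that the least mean cost achievable with capacity $N$ is computable in polynomial time and exceeds its limit by $O(1/N)$. We ask how far these results can be sharpened and extended when there are several batteries of capacity $N$ and the cost is their total consumption. Whenever the limit is finite, the excess equals $K/N+O(N^{-3/2})$ for a constant $K$, and we nearly characterize the constants that occur. Every $K$ has a signed binary expansion whose $j$-th digit is computable in nondeterministic space $O(j)$. Conversely, every positive real for which space $o(j)$ suffices, such as $\pi$, $e$ or $\sqrt2$, is the constant of a system with eight batteries and transition costs 1 and 2. For such systems it is undecidable whether $K=1$. With one battery, $K$ is rational. With two, it can be transcendental, and comparing the optimal mean cost for a binary capacity with a threshold is PSPACE-complete.

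## 1 Introduction

A *consumption system* models a device that runs on a battery. It is a finite directed graph in which every transition consumes some energy, and the battery is refilled in designated *reload states*. A controller has to keep the battery from running out, visit accepting states infinitely often, and minimize the *mean cost*, i.e., the long-run average consumption per transition. Let $\mathit{Val}^N$ be the optimal mean cost for capacity $N$, and let $\mathit{Val}$ be its limit as $N$ grows.

Brázdil, Klaška, Kučera and Novotný [7] showed that both numbers are computable in polynomial time, and that a finite limit is approached with error $O(1/N)$. The sharp form of such an estimate is given by the *rate constant*
$$K=\lim_{N\to\infty}N\cdot(\mathit{Val}^N-\mathit{Val}),$$
which tells a designer how much a larger battery saves. We study this constant for devices that may have several energy stores, refilled at different places. Since $K$ is defined by a finite graph with integer labels, one might expect it to be rational, or at least to admit a simple formula. This is true for one battery and fails badly for more.

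**The main results** concern systems with $d$ batteries of the same capacity, where the cost of a transition is its total consumption. There is no opponent and no randomness.

- **(A)** Let $\alpha>0$ have a signed binary expansion whose $j$-th digit is computable in nondeterministic space $o(j)$. Then some system with eight batteries and costs 1 and 2 satisfies $\mathit{Val}^N=1+\alpha/N+O(N^{-2})$. For example, one fixed finite system has optimal mean cost $1+\pi/N+O(N^{-2})$. For eight batteries, it is undecidable whether $K=1$.
- **(B)** In every system with a finite limit value, $K$ exists and has such an expansion computable in nondeterministic space $O(j)$. Hence (A) is optimal up to the difference between $o(j)$ and $O(j)$, however many batteries are allowed. For one battery, $K$ is rational.
- **(C)** Two batteries suffice for a transcendental constant, namely $\log_2 3$. They also make the threshold problem for $\mathit{Val}^N$ PSPACE-complete, even if all costs are 1 or 2. So the polynomial-time algorithm of [7] does not extend to a second battery unless P = PSPACE.

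The difficult part is (A). Battery levels can encode stacks, but the system cannot test whether a battery is empty, and no opponent checks the simulation. By reloading slightly too early, the controller can rewrite the deep part of a stack almost for free. For a bounded one-time cost, which a long-run average ignores, it can rewrite everything. It is therefore useless to compute an approximation of $\alpha$ and store it. Our system recomputes all digits of $\alpha$ forever, concurrently and in real time, so that every corruption gains no more than it costs.

**Previous and related work.** The closest work is [7]. Its explicit error bound cannot be right as printed in the arXiv version, because scaling all costs and the capacity scales the excess but not the bound. The order $1/N$ is correct and also follows from (B).

Several reloadable resources were introduced in *consumption games* [6]. Deciding whether given capacities suffice for survival is NP-hard for one player and PSPACE-hard for two, but polynomial when the number of resources and the size of the updates are fixed, as they are in (C). Other work on a single battery treats qualitative objectives in Markov decision processes [4] and the average battery level in games [16]. We know of no earlier study of the rate constant.

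For priced timed automata, optimal long-run cost reduces to a finite graph under mild assumptions [5]. Undecidability appears in timed games, where an opponent punishes inexact simulation [10]. Two clocks with equality tests and binary constants make reachability PSPACE-complete [8]. In (C) there are only upper bounds, and exactness comes from the objective. The effect of small perturbations on analog computation is studied in [2], and the computability of optimal ergodic averages in [9].

In spirit, (A) and (B) resemble the characterization of entropies of multidimensional shifts of finite type [12] and the encoding of hard problems in the ground energy density of a fixed Hamiltonian [1]. Those constructions can place different computations in different regions of the plane, whereas ours has only eight bounded numbers.

We borrow several ideas. Storing stacks in reals is standard [15]. Forcing a hierarchy level by level goes back to Robinson [17]. Serving the positions of a counter in real time at geometrically decreasing frequencies appears in [18]. Our implementation of it uses the Tower of Hanoi and an auxiliary stack reminiscent of loopless Gray code generation [3]. The example in (C) uses a variant of the multiplicative map behind Kari's tiles [14].

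## 2 Preliminaries

**Definition 1.** A *consumption system with $d$ batteries* is a tuple $\mathcal C=(S,\to,c,R_1,\dots,R_d,F)$. Here $S$ is a finite set of states, $\to$ is a total transition relation, $c$ assigns a vector of $\mathbb N_0^d$ to every transition, $R_i\subseteq S$ are the *reload states* of battery $i$, and $F\subseteq S$ are the *accepting* states. A transition takes the $i$-th component of its vector from battery $i$, and its *cost* is the sum of the components. The system is *plain* if $F=S$ and every transition takes one or two units from a single battery.

A path is *$N$-bounded* if, for every $i$, each subpath with no inner state in $R_i$ takes at most $N$ units from battery $i$. A *run* is an infinite path, and it is *accepting* if it visits $F$ infinitely often. The *mean cost* of a finite path is its total cost divided by its length. The mean cost of a run is the limit superior over its prefixes.

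The value $\mathit{Val}^N_{\mathcal C}(s)$ is the infimum of the mean costs of $N$-bounded accepting runs from $s$. We put $\mathit{Val}_{\mathcal C}(s)=\lim_N \mathit{Val}^N_{\mathcal C}(s)$. If this is finite, $K_{\mathcal C}(s)$ denotes the rate constant.

A *configuration* is a state together with $d$ battery levels in $\{0,\dots,N\}$. The $N$-bounded runs from $s$ correspond to the runs of the finite configuration graph that start in $s$ with full batteries. Hence $\mathit{Val}^N_{\mathcal C}(s)$ is the least mean cost of a simple cycle in a reachable strongly connected component of this graph that contains an accepting state.

**Definition 2.** A real $\alpha$ is *computable in space $f$* if $\alpha=\sum_{j\ge0}a_j2^{-j}$ for a bounded sequence of integers $a_j$, and some nondeterministic Turing machine, given $j$, uses at most $f(j)$ cells on every branch, has an accepting branch, and outputs $a_j$ on every accepting branch. We call $\alpha$ a *sublinear-space real* if $f(j)=o(j)$ is possible, and a *linear-space real* if $f(j)=O(j)$ is possible.

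Space is measured in terms of $j$ itself. If $G_j$ are integers with $|G_j-2^j\alpha|=O(1)$, then one can take
$$a_0=G_0,\qquad a_j=G_j-2G_{j-1}. \tag{1}$$
Iterated addition, iterated multiplication and division are computable in logarithmic space [11]. Truncating the usual series therefore shows that $\pi$, $e$ and $\sqrt2$ are computable in space $O(\log j)$.

## 3 The Results

The first theorem constructs systems with prescribed rate constants.

**Theorem 3.** *For every sublinear-space real $\alpha>0$ there is a plain system $\mathcal C$ with eight batteries and a state $s$ such that*
$$\mathit{Val}^N_{\mathcal C}(s)=1+\alpha/N+O(N^{-2}).$$
*Further, given a plain system with eight batteries and a state $s$ of limit value 1, it is undecidable whether $K_{\mathcal C}(s)=1$.*

The second theorem shows that little more is possible.

**Theorem 4.** *Let $\mathcal C$ have any number of batteries, and let $\mathit{Val}_{\mathcal C}(s)$ be finite. Then $K_{\mathcal C}(s)$ exists, it is a linear-space real, and*
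$$\mathit{Val}^N_{\mathcal C}(s)=\mathit{Val}_{\mathcal C}(s)+K_{\mathcal C}(s)/N+O(N^{-3/2}).$$
*If $\mathcal C$ has one battery, then $K_{\mathcal C}(s)$ is rational.*

The third theorem separates two batteries from one.

**Theorem 5.** *There is a plain system with two batteries whose rate constant is the transcendental number $\log_2 3$. Further, given $\mathcal C$, $s$, a capacity $N$ and a rational $v$ in binary, the problem whether $\mathit{Val}^N_{\mathcal C}(s)\le v$ is PSPACE-complete. It is hard already for plain systems with two batteries.*

The proofs of two auxiliary lemmas are in the Technical Appendix.

### 3.1 A Proof of Theorem 3

The proof has four steps.

1. Batteries can apply affine maps to real registers. The controller may introduce errors, but pays in proportion to their size.
2. An infinite line of finite-state cells converts input events into output events at a prescribed real exchange rate. Corrupting cell $n$ gains an amount exponentially small in $n$.
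3. Four stacks simulate the line in real time. A wrong symbol that has been deep in a stack corrupts only distant cells.
4. Seven registers store the stacks, in such a way that the price of an error covers its gain.

**Step (1).** An *interval program* with $r$ registers is a finite set of *instructions*. An instruction has a positive rational *toll* and, for each register, two nondegenerate closed intervals $I,J\subseteq[0,1]$ with rational endpoints. It accepts an input vector whose components lie in their intervals $I$, and applies to each component the increasing affine bijection $I\to J$.

A *trajectory* of length $T$ is a sequence of $T$ instructions with inputs $x_t$ and corresponding outputs $y_t$. Its toll is the sum of their tolls, and its *error* is $E=\sum_{t<T}\|x_{t+1}-y_t\|_1$.

**Lemma 6.** *Let $\alpha>0$, and suppose that an interval program with $r$ registers has the following properties.*

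*(a) Every finite trajectory has toll at least $\alpha(4rT-E)-O(1)$.*

*(b) Some infinite error-free trajectory has toll at most $4r\alpha T+O(1)$ in its first $T$ instructions.*

*Then some plain system with $r+1$ batteries, computable from the program, has a state with value $1+\alpha/N+O(N^{-2})$.*

**Step (2).** A *line* has cells $0,1,2,\dots$, each holding a symbol of a finite alphabet $\Sigma$. Initially all cells hold a blank symbol. There is a finite set $\Lambda$ of *rules*, and each rule $\lambda$ is a pair of partial maps $\lambda^-,\lambda^+$ on $\Sigma$. *Firing* $\lambda$ at *link* $n\ge0$ applies $\lambda^-$ to cell $n$ and $\lambda^+$ to cell $n+1$, provided both results are defined. Firing link $-1$ applies one of three partial *input maps* to cell 0. They are called *birth*, *pay* and *idle*, the last being the identity.

A *fault* at cell $n$ replaces its symbol arbitrarily. An *execution* is a sequence of firings and faults. It is *punctual* if it is infinite, has no faults, and obeys the following schedule. At time $t=1,2,\dots$, first link $-1$ fires if $t$ is odd, and then link $n\ge0$ fires if $t\equiv2^n \pmod{2^{n+2}}$.

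**Lemma 7.** *Let $\alpha'=\sum_j a_j2^{-j}$, where the digits $a_j\in\{0,\dots,A\}$ are computable in nondeterministic space $o(j)$. For every $b\ge4$ there is a line with $|\Sigma|=O(b2^b)$ and $|\Lambda|=b^{O(1)}$, a constant $C$, and a multiple $P$ of 12 such that the following holds for $\theta=2^{-2(b-3)/3}$.*

1. *Every finite execution with $e_n$ faults at cell $n$ satisfies $\#\mathit{pay}\le\alpha'\cdot\#\mathit{birth}+C\sum_n e_n\theta^n$.*
2. *Some punctual execution has births exactly at the times $t\equiv1\pmod P$ and always satisfies $\#\mathit{pay}\ge\alpha'\cdot\#\mathit{birth}-C$.*

**Step (3).** The *stack machine* of a line has three stacks called *pegs*, indexed modulo 3, and one *message stack*. Pegs hold *discs* $(u,\tau)\in\Sigma\times\{0,1\}$. Messages are pairs $(\lambda,\sigma)\in\Lambda\times\{1,-1\}$. Initially each peg holds infinitely many discs $(\text{blank},0)$, and the message stack holds infinitely many copies of one fixed message. Step $t=1,2,\dots$ proceeds as follows.

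- If $t$ is odd, choose an input map $\psi$ and put $\sigma=1$. If $t$ is even, pop a message $(\lambda,\sigma)$ and put $\psi=\lambda^+$.
- Pop a disc $(u,\tau)$ from peg $t-\sigma$ and replace $u$ by $\psi(u)$.
- If $\tau=0$, choose a rule $\kappa$, replace $u$ by $\kappa^-(u)$, and push the message $(\kappa,-\sigma)$. Such a step is called *active*.
- Push $(u,1-\tau)$ on peg $t+\sigma$.

In a *computation*, all applied maps must be defined, but pops need not be truthful. A pop removes the top symbol and *names* some symbol, and the machine continues with the named one. If the two differ, the pop is a *lie*. Its *depth* is the largest number of symbols that were ever simultaneously above the removed one.

**Lemma 8.**

1. *For every punctual execution there is an infinite computation without lies that has the same sequence of input maps.*
2. *Consider a finite computation, and let $\ell_n$ be the number of its lies of depth at most $n$. Then some finite execution has the same sequence of input maps and at most $2+2\ell_{n+1}$ faults at each cell $n$.*

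**Step (4).** We represent a stack over $\{0,\dots,q-1\}$ by a register $x\in[0,1]$. Pushing $a$ is the map $x\mapsto(2a+x)/(2q)$, whose image is
$$I_a=\left[\frac{2a}{2q},\frac{2a+1}{2q}\right].$$
A pop naming $a$ is the inverse map and requires $x\in I_a$.

**Lemma 9.** *Consider a finite sequence of such operations, starting from $x=0$ and the stack $000\cdots$. Suppose that between operations $x$ makes jumps within $[0,1]$ of total size $E$. Then $\sum(4q)^{-D}\le4qE$, where the sum is over all lies and $D$ is the depth of the lie.*

We can now prove the theorem. Let $\alpha=\sum_j a_j2^{-j}$ with $|a_j|\le M$. Apply Lemma 7 to
$$\alpha'=2M-\alpha=\sum_j(M-a_j)2^{-j}.$$
Let $q$ be the least integer with $q^2\ge2|\Sigma|$ and $q\ge2|\Lambda|$. Since $q=O(\sqrt b\,2^{b/2})$, we can fix $b$ so large that $\theta\le1/(4q)$. Encode a disc by two digits in base $q$ and a message by one, using zeros for the initial symbols. The four stacks now occupy seven registers. Every lie of the machine is a lie of the same depth in at least one register.

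Let $k$ be an integer to be chosen. A *block* describes $kP$ consecutive steps of the machine, starting at a time congruent to 1 modulo $P$, with all choices and named symbols. We require that

- births occur exactly at the times congruent to 1 modulo $P$,
- no pop lies about a symbol pushed in the same block, and
- the number $y$ of payments is less than $2Mk$.

Since $6$ divides $P$, every concatenation of blocks is a computation. After cancelling matched pushes and pops, a block pops one word from each register and then pushes another. This is an increasing affine bijection between rational intervals, and on its domain all individual operations of the block are legal. We make each block an instruction with toll $28(2M-y/k)$.

A trajectory of length $T$ and error $E$ gives a computation with $kT$ births. Its jumps have total size at most $E+7$, including the initial jump from zero. By Lemmas 7 and 8,
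$$\#\mathit{pay}-\alpha'kT\;\le\;C\sum_n(2+2\ell_{n+1})\theta^n\;=\;O\Big(1+\sum_{\text{lies}}\theta^{D}\Big).$$
By Lemma 9, this is at most $L(E+1)$ for a constant $L$ that does not depend on $k$. The toll of the trajectory is therefore at least
$$28\alpha T-\frac{28L}{k}(E+1).$$
For $k\ge28L/\alpha$, this is condition (a) of Lemma 6 with $r=7$.

For condition (b), take the punctual execution of Lemma 7 and its computation without lies. Both parts of Lemma 7 together show that each group of $kP$ steps has at most $\alpha'k+C$ payments. This is less than $2Mk$ when $k>C/\alpha$. The computation is then a sequence of blocks, and it gives an error-free trajectory with toll at most $28\alpha T+28C/k$. Lemma 6 yields the required system.

Finally, given a Turing machine, put $a_0=1$. For $j\ge1$, put $a_j=1$ if the machine halts on the empty input within $\log_2 j$ steps, and $a_j=0$ otherwise. Then $\alpha\ge1$, with equality iff the machine never halts. The digits are computable within an explicit logarithmic space bound. All constants in the construction can be computed from the machine, this bound, and the inequality $\alpha\ge1$. So the system is computable from the machine, which proves undecidability. ∎

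### 3.2 A Proof of Lemma 7

Each birth creates a *worm*, a small Turing machine that crawls to the right, computes the digits $a_j$, and deposits coins accordingly. Coins travel to the left as carries of a counter. Only every eighth worm arriving at a cell continues, which leaves enough time for the slow computations far from the origin.

**The line.** Put $B=2^{b-3}$ and $Q=(8A+1)B+1$. A cell holds up to 7 *tickets*, up to $Q$ *coins*, and a *worm symbol*. The worm symbol is either *empty* or a tape symbol with any of the following marks:

- a *head* with a control state,
- a *front* mark,
- a *tail* mark with a *phase* in $\{\mathit{wait},0,\dots,b\}$.

A blank cell is empty and has no tickets or coins. Cells $n$ and $n+1$ are *joined* if neither is empty, cell $n$ has no front mark, and cell $n+1$ has no tail mark.

The rules at link $n$ are the identity and those in the table. The first five are moves of a head and occur only as its program dictates. No rule may put two heads into one cell or take a count out of its range.

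| Rule | Effect |
|---|---|
| step | An ordinary move of the machine, within cell $n$ or between the joined cells $n$ and $n+1$. Front and tail marks are unchanged. |
| grow | Cell $n$ has the head and the front mark, and cell $n+1$ is empty. Cell $n+1$ gets a tape symbol and takes over the front mark. |
| absorb | Cell $n$ has the head and phase *wait*. It loses 7 tickets, and the phase becomes 0. |
| deposit $a$ | Cell $n$ has the head and phase $i<b$, and $0\le a\le A$. It gains $a2^{b-i}$ coins, and the phase becomes $i+1$. |
| advance | Cell $n$ has the head and phase $b$, and is joined to cell $n+1$. It becomes empty. The head and the tail mark move to cell $n+1$, with phase *wait*. |
| retire | Cell $n$ has phase *wait*. It becomes empty and gains one ticket. |
| erase | Cell $n$ is empty, and cell $n+1$ has no tail mark. Cell $n+1$ becomes empty. |
| carry | Cell $n+1$ loses $B$ coins, and cell $n$ gains one. |

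The input *pay* removes $B$ coins from cell 0. The input *birth* requires cell 0 to be empty and places there a one-cell worm with all three marks and phase *wait*. The worm keeps a number $j$, initially 0, on its tape and repeats the following forever.

> Absorb. Until the phase is $b$, compute $a_j$, deposit $a_j$, and increment $j$. Then shift the tape contents one cell to the right and advance.

It stops on a rejecting branch, and it grows only when it needs another cell. With its tail in cell $n$ it needs $o(n)$ cells, so its front is in a cell at most $3n/2+C_0$, for a constant $C_0$. In phase $i$ it can deposit only $a_{bn+i}$.

There are $O(b)$ worm symbols, so $|\Sigma|=O(b2^b)$. A rule is determined by the old and new worm symbols and ticket counts of two cells, and by the changes of their coin counts. Hence $|\Lambda|=b^{O(1)}$. From now on, hidden constants may depend on $b$.

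**Proof of part 1.** A tail mark in cell $n$ is *genuine* if the worm symbols of some interval starting in cell $n$ form a complete worm that a newborn worm can become, at this position, by following its program. This depends only on cells $n,\dots,3n/2+C_0$.

Such an interval is joined to neither neighbour, has no empty cell, and begins with a tail mark. So no firing changes its worm symbols, except for its own moves and *retire*. In the absence of faults, a genuine mark therefore stays genuine until it is retired.

Define
$$W(n,i)=8^{n+1}\sum_{j\ge bn+i}a_j2^{-j},\qquad U(n,i)=A\sum_{j\ge bn+i}8^{\lfloor j/b\rfloor+1}2^{-j}.$$
Both are $O(B^{-n})$. We assign a worth to the objects in cell $n$.

- A coin is worth $B^{-n-1}$.
- A ticket, or a tail mark with phase *wait*, is worth $W(n,0)/8$.
- A tail mark with phase $i$ is worth $W(n,i)$.
- A tail mark that is not genuine is worth an extra $U(n,i)$, where *wait* counts as $i=0$.

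Let $\Phi\ge0$ be the total worth. It is initially zero and is bounded by a constant.

The rules *carry*, *retire* and *absorb* preserve worth. So does *advance*, because $W(n,b)=W(n+1,0)/8$ and $U(n,b)=U(n+1,0)$. A deposit of $a$ in phase $i$ creates coins worth $a\,8^{n+1}2^{-(bn+i)}$. For a genuine mark this equals the decrease of $W$. For any other mark it is at most the decrease of $U$, and $W$ does not increase. The remaining rules do not affect these objects, and a mark that becomes genuine only lowers $\Phi$.

Thus no rule increases $\Phi$. A birth adds $W(0,0)/8=\alpha'$, and a payment subtracts 1. A fault at cell $m$ affects only the worth in cells $n$ with $n\le m\le3n/2+C_0$, so it adds $O(B^{-2m/3})=O(\theta^m)$. Part 1 follows from $\Phi\ge0$.

**Proof of part 2.** The firings of each link alternate between *worm turns* and *coin turns*, starting with a worm turn. The times $t\equiv1\pmod P$ are then worm turns of link $-1$, and we use them for births. Unused turns apply the identity. The constants below do not depend on $P$.

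In a coin turn of link $n-1$, we carry (or pay, if $n=0$) whenever cell $n$ has at least $B$ coins. Between two consecutive such turns, cell $n$ receives at most one coin from the right. A deposit adds at most $8AB$ coins, and we delay it until the cell has at most $B$. By induction, the count never exceeds $Q$, and it is at most $Q-1$ just after each of these turns. Without deposits, a count $x$ just after one turn is at most $\max(B-1,\,x+1-B)$ just after the next. Since $B\ge2$, a deposit in cell $n$ waits only $O(2^n)$ time units.

Number the worms $1,2,\dots$, and let $h(i)$ be the largest $h$ such that $8^h$ divides $i$. Worm $i$ follows its program along shortest accepting branches, using the earliest possible worm turns. It retires when its tail reaches cell $h(i)$, and its remains are then erased from left to right.

Suppose for the moment that the worm is undisturbed and finds the right numbers of tickets. With its tail in cell $n$ it makes $2^{o(n)}$ moves, each taking time $O(2^{3n/2})$. So this stage takes time $O(4^n)$, and so does erasing a worm retired in cell $n$. Hence there is a constant $C_1$ such that worm $i$, including its remains, occupies one of the cells $n-1,n,n+1$

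- only during the first $C_14^n$ time units after its birth, and
- only if $h(i)\ge2(n-1-C_0)/3$.

Two worms satisfying the second condition are born at least $P\cdot4^{n-1-C_0}$ time units apart. Choose $P>C_14^{C_0+1}$. By induction on time, different worms are never within distance two, and they visit each cell in the order of their births. Worm $i$ therefore finds $(i/8^n-1)\bmod8$ tickets in cell $n\le h(i)$. This number is 7 for $n<h(i)$ and at most 6 for $n=h(i)$, so all prescribed firings are possible.

In this execution every tail mark is genuine, so $\Phi=\alpha'\cdot\#\mathit{birth}-\#\mathit{pay}$ at all times. Since $\Phi$ is bounded, part 2 follows. ∎

### 3.3 A Proof of Lemma 8

Without lies, the discs move as in the Tower of Hanoi, and disc $n$ stores cell $n$. Lies can destroy this pattern, so we recover it one level at a time.

Fix a finite computation. An *$n$-row* is a nonempty sequence of steps $t_1,\dots,t_k$, spaced $2^{n+1}$ apart, with the following properties.

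- **(R1)** Each of them uses $\sigma=(-1)^n$.
- **(R2)** For $i<k$, the disc pushed in $t_i$ is popped truthfully in $t_{i+1}$. In particular, active and inactive steps alternate.
- **(R3)** If $n=0$, the steps are odd. If $n>0$, the $2k$ steps $t_i\pm2^{n-1}$ form an $(n-1)$-row, each $t_i-2^{n-1}$ is active, and its message is popped truthfully in $t_i$.

A step has *level* $n$ if it lies in an $n$-row. Unfolding (R3) shows that, for each $j<n$, the steps between $t_1-2^n$ and $t_k+2^n$ that are congruent to $t_1+2^j$ modulo $2^{j+1}$ form a $j$-row. We call these the rows *below* the given one.

Two steps $t<t'$ of level $n$ are at least $2^{n+1}$ apart. This is clear for $n=0$. For $n>0$, the active step $t'-2^{n-1}$ comes after $t-2^{n-1}$ and differs from the inactive step $t+2^{n-1}$. All three have level $n-1$, so by induction $t'-2^{n-1}\ge t+2^{n-1}+2^n$.

It follows that no step has two levels. Indeed, if $t$ has level $n>j$, then $t+2^j$ has level $j$, so $t$ does not.

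**Claim A.** *If $t$ is active and has level $n$, then step $t+2^n$, if present, pops its message. This message is never covered by more than $n$ others.*

*Proof.* Every step $t'$ strictly between $t$ and $t+2^n$ lies in a $j$-row below $t$. If $j>0$, it pops the message of $t'-2^{j-1}>t$. If it is active, its own message is popped in $t'+2^j$, which lies in the next higher of these rows and so precedes $t+2^n$. The intervening pushes and pops thus match each other, with at most one pending message per level. The step $t+2^n$ is even, so it pops the message of $t$. ∎

**Claim B.** *Let the steps $t$ and $t'=t+2^{n+1}$ both use $\sigma=(-1)^n$. If $n>0$, assume also that $t+2^{n-1},\,t'-2^{n-1}$ is an $(n-1)$-row. Then $t'$ pops the disc pushed in $t$. This disc is never covered by more than $n$ others.*

*Proof.* Since $2^j\equiv(-1)^j\pmod3$, a step $x$ with $\sigma=(-1)^j$ pops from peg $x-2^j$ and pushes on peg $x+2^j$. Put $z=t+2^n$. Then $t$ pushes on peg $z$, and $t'$ pops from it. Step $z$ does not touch peg $z$, whichever sign it uses.

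The other steps between $t$ and $t'$ form one $j$-row for each $j<n$, running from $t+2^j$ to $t'-2^j$. The first pop of such a row is from peg $t$, and its last push is on peg $t'$. Neither is peg $z$. All its other pushes and pops match each other, with at most one pending disc. ∎

**Proof of part 1.** We build the computation step by step, without lies. Let $2^n$ be the largest power of two dividing $t$. By induction on $t$, step $t$

- uses $\sigma=(-1)^n$ and, if $n>0$, pops the message of $t-2^{n-1}$,
- pops the disc of $t-2^{n+1}$, or an initial disc if $t=2^n$, and
- is active iff $t\equiv2^n\pmod{2^{n+2}}$.

The induction hypothesis supplies the rows required by Claims A and B, which give all of this except for the case of the initial disc. At time $t=2^n$, the non-initial discs are those pushed at the times $2^n-2^j$ with $j<n$. They lie on peg $2^n\not\equiv0$, whereas $t$ pops from peg 0.

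Let the odd steps choose the inputs of the punctual execution, and let each active step choose the rule fired at that time. The disc handled in step $t$ then undergoes the firing of link $n-1$ that is due, followed by the firing of link $n$ if there is one. These are exactly the updates of cell $n$, in the right order. Hence all maps are defined.

**Proof of part 2.** The maximal $n$-rows partition the steps of level $n$. Let $\rho_n$ be their number. By Claim B, $\rho_0\le1+f_0$, where $f_0$ counts the lies about discs passed between consecutive odd steps. These lies have depth 0.

Given a maximal $n$-row, call $t+2^n$ a *candidate* if $t$ is an active member other than the last member of the row. The candidates are spaced $2^{n+2}$ apart, and every step of level $n+1$ is a candidate of some maximal $n$-row. By Claim A, a candidate has level $n+1$ unless it lies about its message. By Claim B, two consecutive candidates of level $n+1$ form a row unless the later one lies about its disc.

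Let $f_{n+1}$ count the lies of these two kinds over all maximal $n$-rows. They have depth at most $n+1$, and $\rho_{n+1}\le\rho_n+f_{n+1}$. No lie is counted for two indices, because its stack and the time between the push and the pop determine the index. Consequently,
$$\rho_n+f_{n+1}\le1+f_0+\dots+f_{n+1}\le1+\ell_{n+1}.$$

To obtain the execution, we go through the steps that have a level, in the order of time. Let $t$ have level $n$.

- If $n=0$, overwrite cell 0 with the symbol on the disc named in $t$, and fire the input map of $t$.
- If $t$ is active and $t+2^n$ has level $n+1$, overwrite cell $n+1$ with the symbol on the disc named in $t+2^n$. Then fire the rule chosen in $t$ at link $n$.
- If $t$ is active and $t+2^n$ is not a step of level $n+1$, overwrite cell $n$ with the symbol on the disc pushed in $t$.

Cell $n$ is touched only on behalf of a step $t$ of level $n$, namely at time $t-2^{n-1}$ (if $n>0$) and at time $t$. These pairs of times do not interleave, by the distance bound above. So all firings are defined, and after time $t$ the cell holds the symbol pushed in $t$.

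An overwrite is a fault only if it changes the cell. At cell $n$, this requires that $t$ is first in its maximal row, or is last in it, or has its message popped by a lie counted in $f_{n+1}$. There are thus at most $2\rho_n+f_{n+1}\le2+2\ell_{n+1}$ faults at cell $n$. All odd steps have level 0, so the input maps agree. ∎

### 3.4 A Proof of Theorem 4

In this subsection, hidden constants depend only on $\mathcal C$. Call a strongly connected subgraph $H$ with at least one transition *viable* if it is reachable from $s$, contains an accepting state, and contains a reload state of every battery that it uses. The transitions taken infinitely often by an $N$-bounded accepting run form a viable subgraph.

Let $\mu_H(N)$ be the least mean cost of a cycle $\beta$ in $H$ such that $\beta^\omega$ is $N$-bounded. Equivalently, it is the least mean cost of a cycle of configurations over $H$. For a suitable constant $C$,
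$$\min_H\mu_H(N)\;\le\;\mathit{Val}^N_{\mathcal C}(s)\;\le\;\min_H\mu_H(N-C), \tag{2}$$
where $H$ ranges over viable subgraphs.

The first inequality holds because the configuration graph is finite. For the second, take $\beta$ optimal for $N-C$, a shortest path $\xi$ from $s$ to its start, and a shortest cycle $\gamma$ from there through all states of $H$. The run $\xi\beta\gamma\beta^2\gamma\beta^4\cdots$ is accepting and has the mean cost of $\beta$. Each $\gamma$ reloads all batteries used in $H$, so the run is $N$-bounded.

**Convergence.** Fix $H$, and let $\nu$ be the least mean cost of a cycle in $H$. Shortest-path distances give a rational function $\varphi$ on states such that the *reduced cost*
$$p(u\to v)=\mathrm{cost}(u\to v)-\nu+\varphi(u)-\varphi(v)$$
is nonnegative. A cycle $\beta$ has mean cost $\nu+p(\beta)/\mathrm{len}(\beta)$. Transitions and paths with $p=0$ are called *tight*.

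Put $g(N)=N(\mu_H(N)-\nu)\ge0$. Alternating $\Theta(N)$ iterations of a tight cycle with a tour of $H$ shows that $g(N)=O(1)$. We claim that for all large $N$ and $N'$,
$$g(N')\le g(N)+O\big(1/\sqrt{N'}+1/N\big). \tag{3}$$

Let $\beta$ be optimal for $N$, and put $h=\lceil\sqrt{N'}\rceil$. By averaging, $\beta^\omega$ has a subpath $w$ of length $hN$ with $p(w)\le h\,g(N)$. Hence $w$ has $O(h)$ non-tight transitions.

For each battery, mark an inclusion-minimal set of visits to its reload states that cuts $w$ into parts taking at most $N$ units from it. Two adjacent parts together take more than $N$ units, so there are $O(h)$ marks. Cut $w$ at all marks and around every non-tight transition. This gives $O(h)$ pieces.

Each tight piece decomposes into a *skeleton* and a multiset of simple cycles. The skeleton has the same endpoints, visits the same states, and has length at most $|S|^2$. To obtain it, cut the piece at the first visit of every state and remove simple cycles from each part.

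Put $\eta=(N'-C'h)/N$ for a large constant $C'$. In each tight piece, replace every multiplicity $m$ by $\lfloor\eta m\rfloor$ and insert the cycles back into the skeleton. Close the whole path by a path of length $O(1)$ through all states of $H$, and call the resulting cycle $\beta'$.

Along $(\beta')^\omega$, each battery loses at most $\eta N+O(h)\le N'$ units between reloads. Moreover, $p(\beta')\le h\,g(N)+O(1)$ and
$$\mathrm{len}(\beta')\ge\eta\,(hN-O(h))-O(h)=hN'\big(1-O(h/N'+1/N)\big).$$
This proves (3).

Applying (3) in both directions shows that $g(N)$ converges to some $K_H$, with error $O(N^{-1/2})$. By (2), the asserted expansion holds, where $(\mathit{Val}_{\mathcal C}(s),K_{\mathcal C}(s))$ is the lexicographically least pair $(\nu,K_H)$ over all viable $H$. Fix $H$ attaining this pair.

**Space.** For large $j$, the integer $G_j=\lceil2^jg(4^j)\rceil$ differs from $2^jK_H$ by $O(1)$. Given an $O(j)$-bit integer $G$, the condition $G_j\le G$ can be verified in nondeterministic space $O(j)$ by guessing a cycle of configurations of length $2^{O(j)}$. By closure under complement [13], so can its negation. Thus $G_j$ can be guessed and verified, and (1) shows that $K_H$ is a linear-space real.

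**One battery.** If $\nu=0$, or if some tight cycle contains a reload state, then $K_H=0$. Assume neither holds. An optimal cycle must visit a reload state. Splitting it at repeated reload states, we may assume that it visits none twice. Call such cycles *reload-simple*, as in [7]. They have $p(\beta)>0$, and the reload states cut them into at most $|S|$ *segments*.

Let $m(\beta)$ be the number of segments that share a state with a tight cycle. Let $\chi$ be the minimum of $p(\beta)/m(\beta)$ over the reload-simple cycles of $H$ with $m(\beta)\ge1$. Such cycles exist by strong connectivity. The ratios have bounded denominators, so the minimum is attained and is rational.

In a minimizing cycle, insert copies of a tight cycle into each of these $m(\beta)$ segments until its cost is $N-O(1)$. The length becomes $m(\beta)N/\nu-O(1)$, which gives $K_H\le\nu\chi$.

Conversely, a segment of cost at most $N$ has length at most $N/\nu+O(1)$. A segment meeting no tight cycle has a non-tight transition among every $|S|$ consecutive ones. So an optimal reload-simple cycle satisfies
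$$\mathrm{len}(\beta)\le m(\beta)N/\nu+O(p(\beta))\le p(\beta)\big(N/(\nu\chi)+O(1)\big).$$
Hence $K_H=\nu\chi$, which is rational. ∎

### 3.5 A Proof of Theorem 5

**A transcendental constant.** Put $\alpha=\log_23$, which is transcendental by the Gelfond–Schneider theorem. Consider the interval program with one register and the following two instructions.

| Domain | Map | Toll |
|---|---|---|
| $[1/2,\;2^{12}/3^8]$ | $x\mapsto3^8x/2^{12}$ | $6$ |
| $[2^{12}/3^8,\;1]$ | $x\mapsto3^8x/2^{13}$ | $13/2$ |

The domains cover $[1/2,1]$ and the images lie in it, so there is an infinite error-free trajectory. An instruction with input $x$ and output $y$ has toll $4\alpha+(\log_2x-\log_2y)/2$. On $[1/2,1]$, the function $\log_2$ has Lipschitz constant $2/\ln2$. The toll of any trajectory therefore differs from $4\alpha T$ by at most $1/2+E/\ln2$. Since $1/\ln2<\alpha$, Lemma 6 applies with $r=1$.

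**Complexity.** Membership in PSPACE follows by guessing a suitable cycle in the configuration graph.

For hardness we use *queue machines*. Such a machine has a finite control and a queue of $n$ bits. In one step it either stops, or removes the leading bit, appends a bit, and changes its state.

Take a deterministic polynomial-space Turing machine with a binary tape that always halts, together with an input. Keep its state and head position in the control. Keep its tape in the queue, along with a binary clock whose range exceeds its running time. Each full rotation of the queue simulates one move, unless the machine has halted, and increments the clock. When the clock overflows, the queue machine stops unless the simulated state is accepting. In that case it returns to its initial state, from which it writes the initial configuration and resets the clock.

This queue machine has polynomial size. If the input is accepted, it runs forever from its initial state, whatever the queue holds. Otherwise it stops from *every* configuration, at the second overflow at the latest.

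Put $N=2^n+2$, and say that a battery *holds* $y$ if its level is $y+2$. The gadget $G(u,v)$ is entered with one battery $X$ holding $y$ and the other battery $Y$ full. It consists of

- $v$ transitions, each taking one unit from $Y$,
- a cycle that takes one unit from $X$ and $u$ units from $Y$, one unit per transition, and
- a transition that takes two units from $X$ and enters a reload state of $X$.

The gadget can be completed only if $y\ge0$. The reload is *exact* if it finds $X$ empty. Then $Y$ holds $2^n-v-uy$, and the batteries exchange their roles.

Let battery 1 hold the queue, read as a number $0\le y<2^n$. With exact reloads, we implement the queue operations as follows.

- To remove 0 and append $a$, use $G(2,1+a)$ and then $G(1,1)$. The result is $2y+a$, and the intermediate number is nonnegative iff the leading bit of $y$ is 0.
- To remove 1 and append $a$, use $G(1,1)$ and then $G(2,2-a)$. The result is $2y-2^n+a$, which is nonnegative iff the leading bit is 1.

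Connect these gadgets according to the control of the queue machine, so that control states reload battery 2. Give each dead end a loop taking one unit from battery 1. From a new state $s$, a transition taking one unit from battery 1 leads to the initial control state.

A cycle of configurations with $m$ transitions and $k$ reloads has cost $m+k$. This equals the total amount refilled, which is at most $kN$. Its mean cost is therefore at least $N/(N-1)$, with equality iff all its reloads are exact. A cycle with exact reloads yields an infinite computation of the queue machine. Conversely, an accepted input yields a reachable cycle with exact reloads. Thus $\mathit{Val}^N_{\mathcal C}(s)\le N/(N-1)$ iff the input is accepted. ∎

## 4 Future work

The positive rate constants include all positive sublinear-space reals and are all linear-space reals. We do not know their exact extent. The number eight comes from two registers per peg, one register for messages, and one auxiliary battery, and it may well be reducible. For two batteries, it is open which constants occur and whether equality with a given rational is decidable. It is also open whether the error term in Theorem 4 can be lowered to $O(N^{-2})$, as it is in our examples.

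# Technical Appendix

## A A Proof of Lemma 6

**The system.** Batteries $1,\dots,r$ store the registers, and battery 0 is auxiliary. A *transfer* from battery $X$ to battery $Y$ with ratio $u/v$ is a cycle that takes $v$ units from $X$ and $u$ units from $Y$, one unit per transition, followed by a state that reloads $X$. The controller chooses the number of iterations.

Each instruction is a route that starts and ends in a hub. For each register in turn, with intervals $I=[l,h]$ and $J=[l',h']$, the route makes four transfers. They go alternately from the register to battery 0 and back, with ratios
$$\frac1h,\qquad\frac h{h-l},\qquad\frac{h'-l'}{1-l'},\qquad1-l'.$$

The transitions outside the transfer cycles are *auxiliary*. They take one unit from battery 0, except for *toll transitions*, which take two. The states remember the fractional part of the accumulated toll, which has finitely many values. Each route contains as many toll transitions as are needed to keep their total number equal to the integer part of the accumulated toll. The cost of a path is thus its length plus its number of toll transitions.

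**Lower bound.** An $N$-bounded run completes infinitely many routes. Consider the first $T$. Ignore the consumption of auxiliary transitions and divide the levels by $N$. All levels then stay in $[0,1]$, and the target of each transfer starts full.

If the source has level $\xi$ before a transfer and level $\delta$ just before its reload, the target ends at level $1-(u/v)(\xi-\delta)$. Call $\delta$ the *waste* of the transfer, and let $\Delta$ be the total waste.

Suppose a register has level $\xi$ before its four transfers, $\zeta$ after two of them, and $\xi'$ after all four. With wastes $\delta_1,\dots,\delta_4$, we get
$$\zeta=\frac{\xi-\delta_1+h\delta_2-l}{h-l},\qquad\xi'=l'+(h'-l')(\zeta-\delta_3)+(1-l')\delta_4.$$
Since $\zeta\in[0,1]$, the numbers $x=l+(h-l)\zeta$ and $y=l'+(h'-l')\zeta$ are a legal input and its output. They satisfy $|x-\xi|\le\delta_1+\delta_2$ and $|y-\xi'|\le\delta_3+\delta_4$. We obtain a trajectory with error at most $\Delta$.

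By (a), the number $z$ of toll transitions is at least $\alpha(4rT-\Delta)-O(1)$. Since tolls are positive, also $T=O(z+1)$. The number of transitions in transfer cycles equals their total consumption, which is at most $N(4rT-\Delta+r+1)$. There are $O(T)$ other transitions. So the length of the path is at most $(N/\alpha+O(1))z+O(N)$. Letting $T$ grow, we see that the run has mean cost at least
$$1+\frac1{N/\alpha+O(1)}=1+\frac\alpha N-O(N^{-2}).$$

**Upper bound.** Follow the trajectory given by (b). With zero waste, it prescribes ideal levels in $[0,1]$ for all transfers. Let $C$ bound the auxiliary consumption between two reloads of battery 0. In a transfer with ratio $u/v$ and ideal source level $\xi$, iterate the cycle $\lfloor(N-C)\xi/v\rfloor$ times.

Between two consecutive reloads, a battery is once a target and once a source, and the two ideal amounts add up to 1. Its actual consumption in these cycles therefore lies between $N-O(1)$ and $N-C$. The same upper bound holds before its first reload. Hence the run is $N$-bounded.

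Its first $T$ routes have at least $(4rT-r-1)(N-O(1))$ transitions, of which at most $4r\alpha T+O(1)$ are toll transitions. Each route has length $O(N)$, so the mean cost of the run is at most $1+\alpha/N+O(N^{-2})$. ∎

## B A Proof of Lemma 9

The *stay* of a symbol lasts from its push, or from the start if it is initial, until its pop. We first show that if a symbol $a$ is popped by a lie of depth $D$, then the jumps during its stay have total size at least $(2q)^{-D-1}$.

If another lie occurs during this stay, it concerns a symbol above $a$. That lie has smaller depth, and the stay of its symbol is contained in the stay of $a$. The bound then follows by induction on $D$.

Otherwise, at each moment of the stay, let $y$ be obtained from $x$ by applying the pop maps of the symbols actually above $a$, extended affinely to $\mathbb R$. Pushes and truthful pops leave $y$ unchanged. A jump of size $\delta$ changes $y$ by at most $(2q)^D\delta$. At the start of the stay $y\in I_a$, and at its end $y\in I_{a'}$ for some $a'\ne a$. These intervals are at least $1/(2q)$ apart, which gives the bound.

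Thus $(4q)^{-D}$ is at most $2q\cdot2^{-D}$ times the total size of the jumps during the stay. At the time of any one jump, there is exactly one symbol with $i$ symbols above it, for each $i\ge0$, and a lie about that symbol has depth at least $i$. Summing over all lies therefore counts each jump with a coefficient of at most $2q\sum_{i\ge0}2^{-i}=4q$. ∎
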